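# Polylogarithmic-Time Determinants and $O(N\log\log N)$ Solvers for Some Multilevel Toeplitz Matrices, with Applications to Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certain one-level Toeplitz matrices can be compressed at a cost polylogarithmic in their order. We show that, in every fixed dimension, a large class of dense multilevel Toeplitz matrices can be *inverted* at such a cost. We assume that the symbol is positive and that its logarithm is bounded and analytic away from finitely many points, in a scale-invariant sense measured by a parameter $B$. On a grid of side $n$ cut out by a box, or by a polytope with fixed rational facet directions, a deterministic algorithm computes the log-determinant and a representation of the inverse to error $\varepsilon$. Its number of arithmetic operations is polynomial in $B+\log(n/\varepsilon)$. For an arbitrary set of grid points, this cost is multiplied by the number of boundary points. On a cube with $N$ points, a linear system is solved in $O(N\log\log N)$ operations, setup included, when $B$ and $\log(1/\varepsilon)$ are polylogarithmic in $N$. The results cover every radial covariance kernel that is a mixture of Gaussians, including Matérn kernels of any smoothness, with only polylogarithmic dependence on the smallest eigenvalue.

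**Key words.** multilevel Toeplitz matrix, proxy point method, direct solver, log-determinant, Gaussian process, sublinear complexity

**AMS subject classifications.** 15B05, 65F05, 65F40, 65F55

## 1. Introduction

Evaluating a translation-invariant kernel on $N$ points of a $d$-dimensional grid produces a $d$-level Toeplitz matrix $T$. Such matrices describe stationary random fields, discretized integral operators, and lattice models. The quantities needed in applications are usually $T^{-1}$ and $\log\det T$, which together determine, for example, a Gaussian likelihood. For $d=1$, superfast methods run in nearly linear time [3, 7, 20]. They use fast Fourier transforms (FFTs) of length $N$, so their cost is at least of order $N\log N$.

Lepilov and Xia [14] showed that analyticity allows much faster compression. For one-level Toeplitz matrices generated by a univalent function, they use proxy points to build a hierarchically semiseparable (HSS) approximation in $O(\log^5N)$ operations, with one set of generators per level. Their motivation is faster direct computation with Gaussian process covariance matrices, and they propose an extension to several variables. When $d\ge2$, however, HSS ranks typically grow like $N^{1-1/d}$, and compressing $T$ no longer leads to its inverse.

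Several partial results are known for $d\geq2$. Green's matrices of elliptic boundary value problems can be approximately factored in nearly linear time [16]. Inverses of interpolation matrices have hierarchical approximations when the kernel is a suitable fundamental solution [1]. Difference equations on lattices can be reduced to the boundary [8]. The closest work is that of Corona, Rahimian, and Zorin [5]. They prove quantized tensor train rank bounds for translation-invariant operators, observe numerically that the inverse can be found in logarithmic time, and apply it in $O(N\log N)$ operations. Rank bounds for the inverse are proved in special cases, such as banded circulants [18]. For determinants, asymptotic formulas [11, 19] are cheap but do not reach a prescribed tolerance on a given grid.

Here we prove polylogarithmic complexity bounds in every fixed dimension. Our hypothesis concerns the *logarithm* of the symbol, which must be real, bounded by $B$, and analytic away from at most $B$ points in the sense of Definition 2.2. Let the grid $\Omega$ lie in a cube of side $n$, and let $\Lambda$ be $B+\log_2(n/\varepsilon)$, rounded up. We obtain the following, each with error $\varepsilon$.

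- If $\Omega$ is a box, or a polytope with fixed rational facet directions, then $\log\det T$ and any entry of $T^{-1}$ cost $\Lambda^{O(1)}$ operations. For arbitrary $\Omega$ they cost $|\partial\Omega|\Lambda^{O(1)}$ (Theorem 3.2).
- A system with an arbitrary right-hand side costs $O(N\log\Lambda)+|\partial\Omega|\Lambda^{O(1)}$ operations (Theorem 3.3). On a cube with $\Lambda=\log^{O(1)}N$, this is $O(N\log\log N)$, which is below the cost of one classical FFT of the data.
- For every radial mixture of Gaussians of variance at most 1, these bounds hold with $\Lambda=O(\log(n/(\sigma\varepsilon)))$, where $\sigma\le1$ is a lower bound for the eigenvalues of $T$. Only kernel evaluations are needed (Corollary 4.1).

To our knowledge, neither the polylogarithmic bound nor the $o(N\log N)$ bound has been published, even for the exponential kernel on a square. The exponents are large, and we make no claim about practical running times.

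The main observation is that control of the logarithm of the symbol makes the inverse of *every* finite section decay at a rate governed by the logarithm of the condition number. We switch on the symbol one scale at a time, in a way that preserves this property. At each scale the inverse is then a signed sum of inverses on overlapping boxes, and a proxy point update of small rank leads to the next scale.

Several ingredients have earlier sources. The decay proof uses the conjugation of Combes and Thomas [4]. The exact gluing identities belong to the theory of Gaussian graphical models [13], and signed sums over overlapping clusters go back to Kikuchi [12]. Telescoping kernel splittings with plane-wave quadratures are used for fast summation in [9], and scale-by-scale low-rank models appear in [10]. Short FFTs were combined with multipole methods in [15]. The reuse of generators within a level follows [14].

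Section 2 contains the accuracy analysis, and Section 3 gives the algorithms and the main theorems. Section 4 treats specific kernels, and Section 5 mentions some extensions. Our conventions are as follows.

- The dimension $d$ is fixed, and implied constants depend only on $d$. For points, $|x|$ is the Euclidean norm and $\|x\|$ is the maximum norm. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\|\xi\|$ is the corresponding distance to $0$. The coordinate vectors are $\mathbf u_\nu$, and $e(t)=\exp(2\pi it)$.
- For a symbol $a$ and a finite set $W\subset\mathbb Z^d$, put $\mathbf e_\xi=(e(x\cdot\xi))_{x\in W}$ and
$$\hat a(s)=\int_{\mathbb T^d}a(\xi)e(s\cdot\xi)\,d\xi,\qquad T_W(a)=(\hat a(x-y))_{x,y\in W}=\int_{\mathbb T^d} a(\xi)\mathbf e_\xi\mathbf e_\xi^*\,d\xi .$$
For real $a$, the spectrum of $T_W(a)$ lies between $\inf a$ and $\sup a$.
- Matrices indexed by different sets are padded with zeros before being added. Inverses are taken before padding, and the empty matrix has determinant 1.
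- $\Omega\subset\mathbb Z^d\cap[0,n)^d$ is nonempty, $n\geq2$, $N=|\Omega|$, and $0<\varepsilon\le1/2$. The set $\partial\Omega$ consists of the points of $\Omega$ with a nearest neighbor outside $\Omega$.
- We count exact arithmetic operations, elementary function evaluations, and accesses to the input.

## 2. Accuracy analysis for a multiscale proxy point method

We repeatedly use two standard perturbation bounds. If $A,A'$ are Hermitian of order at most $N$, $A\succeq e^{-B}I$, and $\|A-A'\|_2\le t\le e^{-B}/2$, then
$$\|A^{-1}-A'^{-1}\|_2\le2e^{2B}t,\qquad|\log\det A-\log\det A'|\le2Ne^Bt.\tag{2.1}$$

### 2.1. Decay of the inverses of finite sections

General decay estimates for inverses of band matrices give a decay length proportional to the square root of the condition number [6]. This is too weak for our purposes. In the next result the condition number may be as large as $e^{2b}$, but the decay length is proportional to $b$.

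**Proposition 2.1.** *Let $\beta$ be a real trigonometric polynomial of degree at most $D$ in each variable, with $|\beta|\le b$, where $b,D\ge1$. For every finite $W\subset\mathbb Z^d$, the $(x,y)$ entries of both $T_W(e^\beta)$ and $T_W(e^\beta)^{-1}$ have modulus at most*
$$e^{b+2}\exp\left(-\frac{\|x-y\|}{2bD}\right).$$

*Proof.* Fix $\nu$ and a real $t$ with $2\pi|t|=1/(2bD)$. Bernstein's inequality gives $|\partial_\nu^j\beta|\le b(2\pi D)^j$. Summing the Taylor series,
$$|\beta(\xi+it\mathbf u_\nu)-\beta(\xi)|\le b(e^{1/(2b)}-1)\le1 .$$
Thus $c(\xi)=\exp\beta(\xi+it\mathbf u_\nu)$ satisfies $|c|\le e^{b+1}$ and $\operatorname{Re}c\ge e^{-b-1}\cos1\ge e^{-b-2}$. The Hermitian part of $T_W(c)$ is $T_W(\operatorname{Re}c)$, so $\|T_W(c)^{\pm1}\|_2\le e^{b+2}$.

Shifting the contour in the integral for the Fourier coefficients gives
$$T_W(e^\beta)=\operatorname{diag}(e^{-2\pi tx_\nu})\,T_W(c)\,\operatorname{diag}(e^{2\pi tx_\nu}).$$
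The inverses satisfy the same relation. Choose $\nu$ and the sign of $t$ so that $t(x_\nu-y_\nu)=|t|\,\|x-y\|$. ∎

### 2.2. Separating the scales of a symbol

Long-range kernels have singular or sharply peaked symbols, so Proposition 2.1 does not apply to them directly. We work with the following class.

**Definition 2.2.** Let $B\ge1$ be an integer, let $\Xi\subset\mathbb T^d$ satisfy $1\le|\Xi|\le B$, and put $\rho(\xi)=\min_{\zeta\in\Xi}\|\xi-\zeta\|$. A positive function $a$ on $\mathbb T^d\setminus\Xi$ belongs to $\mathcal S(B)$ if, for all $\xi\notin\Xi$ and all $\nu$, the function $z\mapsto\log a(\xi+z\mathbf u_\nu)$ extends holomorphically to the disk $|z|<\rho(\xi)/B$ and has modulus at most $B$ there.

The algorithms are given $B$ and $\Xi$ and may evaluate $a$ at real points. Set
$$\Lambda=\lceil B+\log_2(n/\varepsilon)\rceil,\qquad q=C_2\Lambda^2,\qquad p=16q^2B^2,$$
$$\ell_0=\lceil C_0\log_2q\rceil,\qquad L=\ell_0+C_1\Lambda,\qquad h_\ell=p2^{-\ell}.$$
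The integers $C_0,C_1,C_2$ are chosen sufficiently large, in this order, and depend only on $d$. In particular, $h_{\ell_0}\le1/4$, $L-\ell_0\le q$, and $n,q\le2^L$.

We write $X\approx Y$ if the difference has modulus or 2-norm at most
$$\eta=2^{-q}(2^Le^B)^{C}.$$
Here $C$ depends only on $d$ and is enlarged a bounded number of times below. For large $C_2$ we have $\eta\le2^{-q/2}$.

Next we define cutoffs. Let $\psi(u)$ be $0$ for $u\le0$, be $1$ for $u\ge1$, and otherwise equal
$$\sum_{j=q+1}^{2q+1}\binom{2q+1}{j}u^j(1-u)^{2q+1-j}.$$
Then $\psi\in C^q$ and $0\le\psi\le1$. Differentiating the Bernstein form gives $|\psi^{(j)}|\le(6q)^j$ for $j\le q$. For $\ell_0\le\ell\le L$, define
$$\phi_h(t)=\psi(2-\|t\|/h),\qquad\chi_\ell(\xi)=\prod_{\zeta\in\Xi}\Big(1-\prod_{\nu=1}^d\phi_{h_\ell}(\xi_\nu-\zeta_\nu)\Big),\qquad a_\ell=\exp(\chi_\ell\log a).$$
Thus $e^{-B}\le a_\ell\le e^B$, with $a_\ell=1$ where $\rho\le h_\ell$ and $a_\ell=a$ where $\rho\ge2h_\ell$. At the last level,
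$$\|T_\Omega(a)-T_\Omega(a_L)\|_2\le N\int|a-a_L|\le NBe^B(4h_L)^d\le NBe^B2^{-C_1\Lambda}.\tag{2.2}$$

Because the cutoff acts on the logarithm, each $a_\ell$ is close to a symbol covered by Proposition 2.1.

**Proposition 2.3.** *For $\ell_0\le\ell\le L$, there is a real trigonometric polynomial $\beta_\ell$ such that $a_\ell\approx e^{\beta_\ell}$ uniformly and, for every finite $W$,*
$$\left|T_W(e^{\beta_\ell})^{\pm1}(x,y)\right|\le e^{2B+2}\exp(-q\|x-y\|/2^\ell).\tag{2.3}$$

*Proof.* Write $h=h_\ell$ and $g=\chi_\ell\log a$. For $j\le q$, Cauchy's estimate gives $|\partial_\nu^j\log a|\le B(qB/h)^j$ on the support of $\chi_\ell$. By Leibniz's rule,
$$|\partial_\nu^j\chi_\ell|\le(6qB/h)^j,\qquad|\partial_\nu^jg|\le B(7qB/h)^j .$$
Let $D=\lceil3qB/h\rceil$, so that $D\le2^\ell/(4qB)$. Integrating by parts $q$ times in a direction with $|s_\nu|=\|s\|$ gives
$$|\hat g(s)|\le B\left(\frac{D}{2\|s\|}\right)^q,\qquad s\neq0 .$$
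Let $\beta_\ell$ be the Fourier series of $g$ truncated to $\|s\|\le D$. Since $q>d$, we have $|g-\beta_\ell|=O(BD^d2^{-q})$. Hence $|\beta_\ell|\le2B$ and $a_\ell\approx e^{\beta_\ell}$. Proposition 2.1 with $b=2B$ gives (2.3). ∎

As a consequence, inverses and determinants obey inclusion–exclusion whenever the overlap is wide enough.

**Proposition 2.4.** *Let $W=W_1\cup W_2\subseteq\Omega$ and $W_0=W_1\cap W_2$. Suppose that $\|x-y\|\ge2^\ell$ for all $x\in W_1\setminus W_0$ and $y\in W_2\setminus W_0$. Then, for the symbol $a_\ell$,*
$$T_W^{-1}\approx T_{W_1}^{-1}+T_{W_2}^{-1}-T_{W_0}^{-1},$$
$$\log\det T_W\approx\log\det T_{W_1}+\log\det T_{W_2}-\log\det T_{W_0}.$$

*Proof.* By Proposition 2.3 and (2.1), the two blocks of $T_W^{-1}$ joining $W_1\setminus W_0$ and $W_2\setminus W_0$ are $\approx0$. Set them to zero and call the resulting matrix $\Sigma^{-1}$. It is positive definite, and $\Sigma\approx T_W$.

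For a centered complex Gaussian vector with covariance $\Sigma$, the coordinates in $W_1\setminus W_0$ and $W_2\setminus W_0$ are conditionally independent given those in $W_0$. Its marginal densities therefore satisfy $f_Wf_{W_0}=f_{W_1}f_{W_2}$. Comparing exponents and normalizing constants gives both identities exactly for the principal submatrices of $\Sigma$. Now apply (2.1) to each term. ∎

### 2.3. Accuracy of the proxy point approximation

The difference $a_\ell-a_{\ell-1}$ vanishes outside a small neighborhood of $\Xi$. When the trapezoidal rule is applied to its Fourier integral, only a few nodes contribute. These nodes are our proxy points:
$$\mathcal G_\ell=2^{-\ell-2}\mathbb Z^d/\mathbb Z^d,\qquad Z_\ell=\{\xi\in\mathcal G_\ell:\rho(\xi)\le4h_\ell\},\qquad|Z_\ell|\le B(32p+1)^d .$$

We express all levels in one basis. Put $m=300dp$, and let $E(x)$ be the row vector listing the functions $e(\zeta\cdot x)x^\alpha$, where $\zeta\in\Xi$ and $x^\alpha$ has total degree less than $m$. Its length is $K\le Bm^d=q^{O(1)}$. The binomial theorem gives explicit $K\times K$ matrices $J_t$ with
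$$E(x+t)=E(x)J_t,\qquad t\in\mathbb Z^d.\tag{2.4}$$

**Proposition 2.5.** *The following hold for $\ell_0\le\ell\le L$.*

1. *If $\ell_0\le j\le\ell$ and $\|s\|\le2^{\ell+1}$, then $\hat a_j(s)\approx|\mathcal G_\ell|^{-1}\sum_{\xi\in\mathcal G_\ell}a_j(\xi)e(s\cdot\xi)$.*
2. *If $\ell>\ell_0$, one can compute in $q^{O(1)}$ operations a Hermitian matrix $M_\ell$ such that $E(x)M_\ell E(y)^*$ depends only on $x-y$ and*
$$\hat a_\ell(x-y)-\hat a_{\ell-1}(x-y)\approx E(x)M_\ell E(y)^*\qquad\text{for }\|x-y\|\le2^{\ell+1}.$$
*For $\|x-y\|\ge2^\ell$, the left side is $\approx0$.*

*Proof.* In part 1, we may replace $a_j$ by $c=e^{\beta_j}$ on both sides. The quadrature error is then $\sum_{k\ne0}\hat c(s+2^{\ell+2}k)$. Since $\|s+2^{\ell+2}k\|\ge2^{\ell+1}\|k\|$, this sum is $\approx0$ by (2.3). The last assertion of part 2 also follows from Proposition 2.3.

For the rest of part 2, subtract the rules for $j=\ell$ and $j=\ell-1$. Only nodes in $Z_\ell$ remain. Write each as $\xi=\zeta+\theta$, with $\zeta\in\Xi$ and $\|\theta\|\le4h_\ell$, and define
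$$v(s)=|\mathcal G_\ell|^{-1}\sum_{\xi\in Z_\ell}(a_\ell-a_{\ell-1})(\xi)\,e(\zeta\cdot s)\sum_{j<m}\frac{(2\pi i\,\theta\cdot s)^j}{j!}.$$
For $\|s\|\le2^{\ell+1}$ we have $|2\pi\theta\cdot s|\le51dp$. Each Taylor remainder is therefore at most $(51dp)^m/m!\le2^{-m}$, and $v(s)\approx\hat a_\ell(s)-\hat a_{\ell-1}(s)$.

Expanding $v(x-y)$ gives $M_\ell$. Since $v(-s)=\overline{v(s)}$, we may replace $M_\ell$ by its Hermitian part. ∎

These quadratures are the only place where $a$ is evaluated. Real approximations to its values with error $O(2^{-q})$ serve equally well.

## 3. Sublinear-complexity inversion of some multilevel Toeplitz matrices

An HSS solver splits the index set into disjoint parts and pays for the rank of the interface between them. We use overlapping parts instead. Proposition 2.4 then accounts for the interface, and the remaining correction has rank at most $K$, independently of the size of the box.

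### 3.1. A hierarchy of overlapping boxes

An *interval of level $\ell$* is either short, $2^\ell[j,j+1)$, or long, $2^\ell[j,j+2)$, with $j\in\mathbb Z$. It has signed children of level $\ell-1$.

- A short interval has one child, with sign $+$. This is the same set, regarded as a long interval of level $\ell-1$.
- A long interval consists of four consecutive short intervals $I_1,\dots,I_4$ of level $\ell-1$. Its children are $I_1\cup I_2$, $I_2\cup I_3$, $I_3\cup I_4$ with sign $+$, and $I_2$, $I_3$ with sign $-$.

A *box of level $\ell$* is a product of $d$ such intervals. Its children are the products of their children, with the signs multiplied. A box has at most $5^d$ children, and a point lies in $3^d$ boxes of each level. The *root* is the level-$L$ box $[0,2^L)^d$, which contains $\Omega$.

Let $U$ have level $\ell>\ell_0$, and write $\sum_V\pm$ for the signed sum over its children. We apply Proposition 2.4 to one coordinate at a time, splitting each long interval first at $I_2$ and then at $I_3$. This gives
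$$T_{\Omega\cap U}(a_{\ell-1})^{-1}\approx\sum_V\pm\,T_{\Omega\cap V}(a_{\ell-1})^{-1},\tag{3.1}$$
and the same relation for log-determinants.

### 3.2. Constructing the generators of the inverse

For each box $U$ of level $\ell$, we define approximations $Q_U$ and $\Delta_U$ to the inverse and the log-determinant of $T_{\Omega\cap U}(a_\ell)$. Let $E_U$ have the rows $E(x)$, $x\in\Omega\cap U$, and put $\Gamma_U=E_U^*Q_UE_U$.

At level $\ell_0$, a box has $\Lambda^{O(1)}$ points. We form its matrix by Proposition 2.5(1) and compute $Q_U$, $\Delta_U$, and $\Gamma_U$ directly. At higher levels, (3.1) and Proposition 2.5(2) suggest the definitions
$$S_U=\sum_V\pm Q_V,\qquad Q_U=(S_U^{-1}+E_UM_\ell E_U^*)^{-1}.\tag{3.2}$$

These large matrices are never formed. Put $G_U=E_U^*S_UE_U$ and $A_U=(I+M_\ell G_U)^{-1}$. The algorithm uses only the following recursion on $K\times K$ matrices, whose last formula defines $\Delta_U$:
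$$G_U=\sum_V\pm\Gamma_V,\qquad\Gamma_U=G_UA_U,\qquad\Delta_U=\sum_V\pm\Delta_V+\log\det(I+M_\ell G_U).\tag{3.3}$$

To verify the middle formula, put $X_U=Q_UE_U$ and $Y_U=S_UE_U$. By (3.2), $Q_U^{-1}Y_U=E_U(I+M_\ell G_U)$. Hence
$$Y_U=\sum_V\pm X_V,\qquad X_U=Y_UA_U,\qquad Q_U=\sum_V\pm Q_V-Y_UA_UM_\ell Y_U^*,\tag{3.4}$$
and $\Gamma_U=E_U^*X_U=G_UA_U$.

The next lemma shows that the recursion cannot break down and bounds the accumulated error.

**Lemma 3.1.** *All $S_U$ and $Q_U$ are positive definite, and all $A_U$ exist. For every box $U$ of level $\ell$,*
$$\|Q_U-T_{\Omega\cap U}(a_\ell)^{-1}\|_2\le2^{-q/4},\qquad|\Delta_U-\log\det T_{\Omega\cap U}(a_\ell)|\le2^{-q/4}.$$

*Proof.* Let $\delta_\ell$ and $\delta'_\ell$ be the maxima of these two errors over the boxes of level $\ell$. Both are at most $\eta$ for $\ell=\ell_0$.

Let $\ell>\ell_0$, put $t=5^d\delta_{\ell-1}+\eta$, and suppose that $t\le e^{-3B}/6$. Write $T'=T_{\Omega\cap U}(a_{\ell-1})$ and $T''=T_{\Omega\cap U}(a_\ell)$. By (3.1), $\|S_U-T'^{-1}\|_2\le t$, so $S_U$ is positive definite. By (2.1) and Proposition 2.5,
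$$\|S_U^{-1}-T'\|_2\le2e^{2B}t,\qquad\|S_U^{-1}+E_UM_\ell E_U^*-T''\|_2\le3e^{2B}t\le e^{-B}/2 .$$
Thus $Q_U$ exists and is positive definite. Sylvester's identity gives
$$\det(I+M_\ell G_U)=\det Q_U^{-1}/\det S_U^{-1}>0,$$
so $A_U$ exists. Applying (2.1) again,
$$\delta_\ell\le6e^{4B}t,\qquad\delta'_\ell\le5^d\delta'_{\ell-1}+\eta+10Ne^{3B}t .$$

It follows that $\delta_\ell\le(12\cdot5^de^{4B})^{\ell-\ell_0}\eta$. There are $C_1\Lambda$ steps and $B\le\Lambda$, so $t$, $\delta_\ell$, and $\delta'_\ell$ are all at most $2^{O(C_1\Lambda^2)}2^{-q/2}$. For large $C_2$, this is at most $2^{-q/4}\le e^{-3B}/6$. The assumption on $t$ therefore holds at every step of the induction. ∎

Let $Q$ and $\Delta$ denote the values at the root. For large $C_1$, Lemma 3.1, (2.1), and (2.2) give
$$\|Q-T_\Omega(a)^{-1}\|_2\le\varepsilon,\qquad|\Delta-\log\det T_\Omega(a)|\le\varepsilon.\tag{3.5}$$

### 3.3. Number of distinct boxes required

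The cost depends on how many different shapes the sets $\Omega\cap U$ have. We call $\Omega$ *$H$-polyhedral* if it is the set of integer points satisfying a given Boolean formula, of size at most $H$, in inequalities
$$g_i\cdot x\le t_i,\qquad g_i\in\mathbb Z^d\setminus\{0\},\qquad\sum_i\|g_i\|_1\le H .$$
The numbers $t_i$ are unrestricted. Boxes, and all dilates of a fixed rational polytope, have $H=O(1)$.

**Theorem 3.2.** *Let $a\in\mathcal S(B)$, $\Omega\subset\mathbb Z^d\cap[0,n)^d$, and $\Lambda=\lceil B+\log_2(n/\varepsilon)\rceil$. A deterministic algorithm computes a number $\Delta$ and a representation of a positive definite matrix $Q$ satisfying (3.5), at the following cost.*

1. *If $\Omega$ is $H$-polyhedral, it uses $(H\Lambda)^{O(1)}$ operations. Any entry of $Q$ is then available at the same cost.*
2. *If $\Omega$ is arbitrary and is given by a membership test and a list of $\partial\Omega$, it uses $|\partial\Omega|\Lambda^{O(1)}$ operations. Any entry of $Q$ is then available in $\Lambda^{O(1)}$ operations.*

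*Proof.* Call two boxes of the same level *equivalent* if $U'=U+t$ and $\Omega\cap U'=(\Omega\cap U)+t$. Corresponding children are then equivalent. Since $E(x)M_\ell E(y)^*$ depends only on $x-y$, induction shows that $Q_{U'}$ is the translate of $Q_U$. Hence $\Delta_{U'}=\Delta_U$ and, by (2.4), $\Gamma_{U'}=J_t^*\Gamma_UJ_t$.

We assign a key to each box so that equal keys imply equivalence. Descending from the root, we keep one representative per key and generate only its children. We then ascend, evaluating (3.3) for the representatives. Apart from key computations and membership tests, each representative costs $\Lambda^{O(1)}$ operations. It remains to define the keys and count them.

In case 1, write $U=2^\ell j+U_0$, where $j\in\mathbb Z^d$ and $U_0$ is one of the $2^d$ boxes with lowest corner $0$. On $U_0$, the $i$th inequality becomes
$$g_i\cdot x\le t_i-2^\ell g_i\cdot j,\qquad\text{where }|g_i\cdot x|<2^{\ell+1}\|g_i\|_1 .$$
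The key consists of $\ell$, $U_0$, and these right-hand sides clipped to $[-2^{\ell+1}\|g_i\|_1,\,2^{\ell+1}\|g_i\|_1]$. Equal keys give the same subset of $U_0$. The $i$th clipped number is a monotone function of the integer $g_i\cdot j$ and takes at most $4\|g_i\|_1+3$ values. For fixed $\ell$ and $U_0$, the key is thus determined by the region containing $j$ in an arrangement of $O(H)$ hyperplanes in $\mathbb R^d$. There are $O(H^d)$ keys per level.

In case 2, at most $3^d|\partial\Omega|$ boxes per level contain a boundary point. We list them and give each its own key. Every other box is either full or empty, because its integer points are connected by nearest-neighbor steps. One membership test decides which. These boxes need at most $2^{d+1}$ keys per level.

Finally, to obtain $Q(x,y)$, evaluate (3.4) on rows $x$ and $y$ only. This involves at most $2\cdot3^d$ boxes per level. Their small matrices are recovered from the representatives by (2.4). ∎

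### 3.4. Solving linear systems

Applying (3.4) to a vector costs $N\Lambda^{O(1)}$ operations. We now reduce the factor $\Lambda^{O(1)}$ to $\log\Lambda$ away from the boundary. There, the individual entries of the vector will be handled only by FFTs of length $\Lambda^{O(1)}$, and all other work will take place on much shorter vectors.

**Theorem 3.3.** *In the setting of Theorem 3.2(2), let $y\in\mathbb C^\Omega$. A deterministic algorithm computes $z$ with $\|z-T_\Omega(a)^{-1}y\|_2\le\varepsilon\|y\|_2$ in*
$$O(N\log\Lambda)+|\partial\Omega|\Lambda^{O(1)}$$
*operations, including all setup. If $|\partial\Omega|=O(N^{1-1/d})$ and $\Lambda=\log^{O(1)}N$, this is $O(N\log\log N)$.*

*Proof.* Put $T_0=T_\Omega(a_{\ell_0})$, $T_L=T_\Omega(a_L)$, and $P=T_L-T_0$. Two uses of the resolvent identity give
$$T_L^{-1}=T_0^{-1}-T_0^{-1}(P-PT_L^{-1}P)T_0^{-1}.\tag{3.6}$$
We approximate the factors in turn.

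Let $R=2^{\ell_0}$, and call the dyadic cubes of side $R$ that meet $\Omega$ *cells*. A cell is *interior* if it and all dyadic cubes of side $R$ touching it are full. There are at most $N/R^d$ interior cells and at most $3^d|\partial\Omega|$ others. We can afford $R^{O(1)}=\Lambda^{O(1)}$ operations for each noninterior cell. Let $\mathbf E$ be block diagonal, with the block $E_c$ for each cell $c$.

*Step 1: the factor $T_0^{-1}$.* For $x\in\Omega$, apply Proposition 2.4 with $W_1=\Omega\cap(x+[-R,R]^d)$ and $W_2=\Omega\setminus\{x\}$. Row $x$ of $T_0^{-1}$ is then $\approx$ row $x$ of $T_{W_1}(a_{\ell_0})^{-1}$. Form these local matrices by Proposition 2.5(1), and collect the rows of their inverses into a matrix $Q_0\approx T_0^{-1}$.

All points of interior cells share one stencil, which is computed once. On such a cell, $Q_0$ is a convolution and is applied by FFTs in $O(R^d\log R)$ operations. The remaining rows are computed and applied directly.

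*Step 2: the factor $P$.* Define
$$\widetilde P=\sum_{\ell=\ell_0+1}^L\ \sum_{U\sim U'}E_UM_\ell E_{U'}^*,$$
where the inner sum is over ordered pairs of equal or touching dyadic cubes of side $2^\ell$. Points in such a pair of cubes are within distance $2^{\ell+1}$. All other pairs of points are more than $2^\ell$ apart. Proposition 2.5(2) therefore gives $\widetilde P\approx P$.

Each $E_U$ is a stack of blocks $E_c$, so $\widetilde P=\mathbf E\mathbf M\mathbf E^*$ for a matrix $\mathbf M$ that acts on one $K$-vector per cell. To apply $\mathbf M$, sum these vectors up the dyadic tree, multiply by $M_\ell$ for each pair $U\sim U'$, and add the results down the tree.

*Step 3: the matrix $\mathbf Q=\mathbf E^*Q\mathbf E$.* Unrolling (3.4) gives
$$Q=\sum_{U\text{ of level }\ell_0}m_UQ_U-\sum_{\ell>\ell_0}\ \sum_{U\text{ of level }\ell}m_UY_UA_UM_\ell Y_U^*.$$
Here $m_U$ is the signed number of descending chains from the root to $U$, found in one downward pass.

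For boxes of level $\ell_0$, we precompute the $K\times K$ matrices $E_c^*Q_UE_{c'}$ for cells $c,c'\subseteq U$. This is done directly for the representatives and by (2.4) for the other boxes. These matrices apply the first sum in compressed form. They also give $X_U^*w$ at level $\ell_0$ from the coefficients of any vector $w$ in the range of $\mathbf E$. An upward pass then computes
$$Y_U^*w=\sum_V\pm X_V^*w,\qquad X_U^*w=A_U^*Y_U^*w .$$
The adjoint pass evaluates $\mathbf E^*\sum_UY_Uw_U$ for $w_U=m_UA_UM_\ell Y_U^*w$. This applies $\mathbf Q$.

At each level, the number of boxes meeting $\Omega$ is at most $3^d$ times the number of cells. Apart from the setup for representatives, Steps 2 and 3 thus cost $q^{C}$ operations per cell, where $C$ does not depend on $C_0$. We choose $C_0\ge C$. Then $R^d\ge q^C$, and the total is $O(N)+|\partial\Omega|\Lambda^{O(1)}$.

*Step 4: passing between entries and coefficients.* Applying $\mathbf E$ directly would cost $NK$ operations. To avoid this, put
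$$F=(e(x\cdot\xi))_{x\in\mathbb Z^d\cap[0,R)^d,\ \xi\in Z_{\ell_0}},\qquad\tau=2^{-C_1\Lambda}.$$
Both $F$ and $F^*$ are applied by an FFT of size $(4R)^d$. Let $\Pi$ be block diagonal, equal to $\Pi_0=F(F^*F+\tau^2I)^{-1}F^*$ on interior cells and to the identity on the others.

The small matrix $E_c^*F(F^*F+\tau^2I)^{-1}$ is computed for one interior cell and translated to the rest by (2.4). This adds $q^C$ operations per cell, which we include in the choice of $C_0$. Hence $\mathbf E^*\Pi$ and $\Pi\mathbf E$ cost $O(R^d\log R)$ operations per interior cell.

We claim that $\Pi P$ is close to $P$. Suppose $\rho(\xi)\le2h_{\ell_0}$. In each coordinate, expand the function $t\mapsto\phi_{1/4}(t)e(4R\xi_\nu t)$ in a Fourier series on $[-1/2,1/2]$. Its coefficients have 2-norm at most 1. Since the cutoff and its first $q$ derivatives vanish at the endpoints, integration by parts bounds the $k$th coefficient by
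$$\left(\frac{4q}{|k-4R\xi_\nu|}\right)^q.$$
Keep the terms with $|k-4R\xi_\nu|\le8q$, and evaluate at $t=x_\nu/(4R)$, where the cutoff equals 1. Multiplying over $\nu$ gives frequencies within $2q/R\le2h_{\ell_0}$ of $\xi$, and these belong to $Z_{\ell_0}$. Thus, on each interior cell, $\mathbf e_\xi\approx Fw$ for some $w$ with $\|w\|_2\le1$.

The singular value decomposition of $F$ gives $\|(I-\Pi_0)F\|_2\le\tau$ and $0\preceq\Pi_0\preceq I$. On all of $\Omega$, therefore, $\|(I-\Pi)\mathbf e_\xi\|_2\le\sqrt N(\tau+\eta)$. The symbol of $P$ is bounded by $e^B$ and supported where $\rho\le2h_{\ell_0}$. Consequently
$$\|(I-\Pi)P\|_2=\|P(I-\Pi)\|_2\le e^BN(\tau+\eta).$$

*Step 5: assembly.* Return
$$z=Q_0y-Q_0(\Pi\mathbf E)(\mathbf M-\mathbf M\mathbf Q\mathbf M)(\mathbf E^*\Pi)Q_0y .$$
The matrix between the two factors $Q_0$ is $\Pi(\widetilde P-\widetilde PQ\widetilde P)\Pi$. Every factor in (3.6) has norm at most $e^B$. The preceding estimates and Lemma 3.1 give
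$$\|z-T_L^{-1}y\|_2\le e^{O(B)}N(\tau+2^{-q/4})\|y\|_2 .$$
Together with (2.2), this proves the error bound for large $C_1$ and $C_2$. The operation count follows from $\log R=O(\log\Lambda)$. ∎

## 4. Discussion and examples

Definition 2.2 concerns the symbol, whereas covariance models are usually specified by their kernels. By Schoenberg's theorem [17], the continuous radial kernels that are positive definite in every dimension are exactly the functions $\varphi(|x|^2)$ with
$$\varphi(t)=\int_{[0,\infty)}e^{-\pi ut}\,d\mu(u)\tag{4.1}$$
for a finite nonnegative measure $\mu$. They include the Gaussian, Matérn, rational quadratic, and powered exponential families. Our bounds hold uniformly over this class, with no separate dependence on smoothness or length scale.

**Corollary 4.1.** *Let $\varphi$ have the form (4.1) with $\varphi(0)\le1$, let $0\le\sigma_0\le1$, and put*
$$T=(\varphi(|x-y|^2))_{x,y\in\Omega}+\sigma_0I.$$
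*Suppose a number $\sigma\in(0,1]$ with $T\succeq\sigma I$ is given. Then the conclusions of Theorems 3.2 and 3.3 hold for $T$, with $\Lambda=O(\log(n/(\sigma\varepsilon)))$. The algorithms access $\varphi$ only through its values at real points.*

*Proof.* Set $\gamma=\varepsilon\sigma^2/(8N)$ and $u_0=\gamma/(\pi dn^2N)$. Replace $\sigma_0$ by $\sigma_0+\gamma$ and $\varphi(t)$ by $\varphi(t)e^{-\pi u_0t}$. This changes $T$ by at most $2\gamma$ in norm, and it changes the inverse and the log-determinant by at most $\varepsilon/2$. It suffices to treat the new matrix with tolerance $\varepsilon/2$.

The new measure $\mu$ is supported in $[u_0,\infty)$. By Poisson summation, the new matrix has the symbol
$$a(\xi)=\sigma_0+\gamma+\int u^{-d/2}\sum_{k\in\mathbb Z^d}e^{-t_k}\,d\mu(u),\qquad t_k=\pi|\xi+k|^2/u .$$

We show that $a\in\mathcal S(B)$ with $\Xi=\{0\}$. Take $B\ge6$, and replace $\xi$ by $\xi+z\mathbf u_\nu$ with $|z|<\|\xi\|/B$. Since $|z|\le|\xi+k|/B$ for every $k$, the analytic continuation of $t_k$ is $t_k(1+\theta_k)$ with $|\theta_k|\le3/B$. Each term of the sum has modulus at most $e^{-t_k/2}$, and there are two cases.

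- If $t_k\le B/2$, the argument of the term is at most $3/2<\pi/2$ in modulus, so its real part is positive.
- If $t_k>B/2$, its modulus is at most $e^{-B/8}e^{-t_k/4}$.

Comparison with an integral gives
$$u^{-d/2}\sum_ke^{-t_k/4}\le(2+u_0^{-1/2})^d=:A.$$
The continuation of $a$ is therefore holomorphic, with $|a|\le2+A$ and $\operatorname{Re}a\ge\gamma-e^{-B/8}A$. For a suitable $B=O(\log(n/(\sigma\varepsilon)))$, we obtain $\operatorname{Re}a\ge\gamma/2$ and $|\log a|\le B$.

It remains to evaluate $a$ to error $O(2^{-q})$ from kernel values. We use
$$a(\xi)=\sigma_0+\gamma+\sum_{x\in\mathbb Z^d}\varphi(|x|^2)e(-x\cdot\xi).$$
Let $X$ be the least power of two exceeding $q/u_0$. Since $\varphi(t)\le e^{-\pi u_0t}$, the terms outside $[-X,X)^d$ contribute $O(2^{-q})$. Partition this cube into $O(\log X)$ dyadic cubes, each containing a single integer point or lying at distance at least $4d$ times its side from the origin.

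For complex $z$ within one side length of a cube of the second kind, $\operatorname{Re}\sum z_\nu^2>0$. There $\varphi(\sum z_\nu^2)$ is holomorphic and bounded by 1. Tensor Chebyshev interpolation of degree $O(q)$ thus has error at most $2^{-q}X^{-d}$ on the cube. Summing the interpolant against $e(-x\cdot\xi)$ reduces to one-dimensional sums $\sum_{0\le x<2^r}x^je(-x\xi_\nu)$. These are computed by doubling the interval $r$ times and using the binomial theorem. Each symbol value costs $\Lambda^{O(1)}$ operations, and $\Lambda^{O(1)}$ values are needed. ∎

**Example 1.** Consider a Matérn field of unit variance, with any smoothness and any length scale, observed on a cube of $N$ grid points. Suppose the noise variance $\sigma_0\le1$ and the tolerance $\varepsilon$ are at least $N^{-O(1)}$. The log-determinant then costs $\log^{O(1)}N$ operations, as does any entry of $T^{-1}$. For real data $y$, the log-likelihood
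$$-\tfrac12\left(y^TT^{-1}y+\log\det T+N\log2\pi\right)$$
is obtained to error $\varepsilon(1+\|y\|_2^2)$ in $O(N\log\log N)$ operations.

**Example 2.** Let $\omega(\xi)=\sum_\nu4\sin^2\pi\xi_\nu$, so that $\omega(\xi)\ge16\|\xi\|^2$. For $|z|\le\|\xi\|$,
$$|\omega(\xi+z\mathbf u_\nu)-\omega(\xi)|=4|\sin\pi z\,\sin\pi(2\xi_\nu+z)|=O(|z|\,\|\xi\|).$$
This is at most $\omega(\xi)/2$ when $|z|/\|\xi\|$ is below a constant. For real $s$ and $0<\gamma\le1$, it follows that $(\omega+\gamma)^s\in\mathcal S(B)$ with $B=O((1+|s|)\log(2/\gamma))$. Shifted fractional Laplacians are thus covered.

The Dirichlet Laplacian $T_\Omega(\omega)$ has smallest eigenvalue at least $n^{-2}$, so it is covered after adding a small shift, as in Corollary 4.1. Its determinant counts the spanning trees of the grid graph on $\Omega$ with the exterior collapsed to one vertex. For $H$-polyhedral $\Omega$, the logarithm of this count is obtained to error $\varepsilon$ in $(H\log(n/\varepsilon))^{O(1)}$ operations.

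These are complexity results, and we report no numerical tests. Our parameters give $K=O(\Lambda^{6d+1})$, which is too large for direct use. We also give no floating-point analysis. We note, however, that the recursion has depth $O(\Lambda)$ and that the entries of $E_U$, $J_t$, $M_\ell$, $\Gamma_U$, and $A_U=I-M_\ell\Gamma_U$ are at most $2^{\Lambda^{O(1)}}$. Finally, positivity of the symbol is a real restriction: the nonsymmetric matrices compressed in [14] are not covered.

## 5. Extensions

Analyticity entered the analysis of Sections 2 and 3 only through Cauchy's estimate in Proposition 2.3. The same proofs apply under Gevrey bounds $|\partial_\nu^j\log a|\le B(j!)^r(B/\rho)^j$ for any fixed integer $r\geq1$. One multiplies $p$ by $q^{r-1}$ and lets the constants depend on $r$.

Two further directions remain open. First, for a constant symbol the log-determinant is a multiple of the number of lattice points. Barvinok's algorithm [2] counts these in any rational polytope of fixed dimension, in time polynomial in the bit length of the facet normals. Theorem 3.2 is polynomial only in their magnitude, and we do not know whether this can be improved. Second, our argument does not reach symbols that vanish along curves or surfaces, as in the Helmholtz equation, since the number of proxy points then grows with the scale.

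## References

[1] N. Angleitner, M. Faustmann, and J. M. Melenk, *H-inverses for RBF interpolation*, arXiv:2109.05763.

[2] A. I. Barvinok, *A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed*, Math. Oper. Res., 19 (1994).

[3] B. Beckermann, D. Kressner, and H. Wilber, *Compression properties for large Toeplitz-like matrices*, arXiv:2502.09823.

[4] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973).

[5] E. Corona, A. Rahimian, and D. Zorin, *A Tensor-Train accelerated solver for integral equations in complex geometries*, J. Comput. Phys., 334 (2017).

[6] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984).

[7] C. J. Geoga, *Fast machine-precision spectral likelihoods for stationary time series*, arXiv:2404.16583.

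[8] A. Gillman and P. G. Martinsson, *Fast and accurate numerical methods for solving elliptic difference equations defined on lattices*, J. Comput. Phys., 229 (2010).

[9] S. Jiang and L. Greengard, *A dual-space multilevel kernel-splitting framework for discrete and continuous convolution*, Comm. Pure Appl. Math., 78 (2025).

[10] M. Katzfuss, *A multi-resolution approximation for massive spatial datasets*, J. Amer. Statist. Assoc., 112 (2017).

[11] R. Kenyon, *The asymptotic determinant of the discrete Laplacian*, Acta Math., 185 (2000).

[12] R. Kikuchi, *A theory of cooperative phenomena*, Phys. Rev., 81 (1951).

[13] S. L. Lauritzen, *Graphical Models*, Oxford University Press, 1996.

[14] M. Lepilov and J. Xia, *Accuracy analysis of the proxy point method with applications to some Toeplitz matrices*, arXiv:2605.24231.

[15] V. Y. Pan, J. H. Reif, and S. R. Tate, *The power of combining the techniques of algebraic and numerical computing: improved approximate multipoint polynomial evaluation and improved multipole algorithms*, Proc. 33rd IEEE FOCS, 1992.

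[16] F. Schäfer, T. J. Sullivan, and H. Owhadi, *Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity*, Multiscale Model. Simul., 19 (2021).

[17] I. J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. of Math., 39 (1938).

[18] L. Vysotsky and M. Rakhuba, *Tensor rank bounds and explicit QTT representations for the inverses of circulant matrices*, arXiv:2205.04335.

[19] P. Whittle, *On stationary processes in the plane*, Biometrika, 41 (1954).

[20] J. Xia, Y. Xi, and M. Gu, *A superfast structured solver for Toeplitz linear systems via randomized sampling*, SIAM J. Matrix Anal. Appl., 33 (2012).
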